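\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ON}{\mathsf{ON}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\COON}{\text{\sf CO-ON}}
\newcommand{\BWON}{\text{\sf BW-ON}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{Online energy efficient packet scheduling for a common deadline over interfering links: a dichotomy and a sharp bandwidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deshmukh and Vaze showed that a transmitter which knows that $P$ packets will arrive before a common deadline, but not when, can send them over a Gaussian link with at most $1+\log P$ times the offline energy. It is determined how far such a guarantee extends to several identical links, only certain sets of which are compatible. A central scheduler knows the packet count of each link, and may change rates and divide the band among compatible sets at any time. If the compatible sets are the independent sets of a graph with no induced four-vertex path, competitive ratio $e$ is achievable. On every other network, for suitable packet counts, every online algorithm has competitive ratio exponential in $P$, even with randomization. The bandwidth needed to remove this loss in the worst case is also found. Let $\beta^*=2.1555\ldots$ be the larger root of $\beta(1-\ln\beta)=1/2$. With $\beta^*$ times the offline bandwidth, ratio $e$ is achievable on every network. For each smaller factor, there is a conflict graph on which the ratio is again exponential.
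\end{abstract}

\section{Introduction}

A packet costs less energy when it is sent slowly, but a slow transmission takes time away from packets that are still to come. For one Gaussian link and a common deadline, the best schedule for known arrival times was found in \cite{upe}. Deshmukh and Vaze \cite{dv} studied the online problem, in which the arrival times are arbitrary and are revealed causally. They observed that no bounded competitive ratio is possible unless the number of packets $P$ is known. For known $P$, they gave an algorithm $\ON$ with ratio at most $1+\log P$, and asked whether the logarithm is necessary.

Without knowledge of the workload, the problem is a case of online speed scaling \cite{yds}. There, the best deterministic ratio for the maximum speed is $e$ \cite{bkp}, and it can be lowered when part of the demand is reserved in advance \cite{zlc}. Known jobs with predicted release times are treated in \cite{ajs} for polynomial power functions. These works allow the online speed to exceed the offline speed by a constant factor. On a Gaussian link, such an excess costs an exponential factor in energy. The guarantee of \cite{dv} is possible because, once $P$ is known, the transmitter never has to exceed the offline peak rate.

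In this paper, we ask whether knowing the packet counts is still enough when several links share the medium. We use the standard model in which only certain sets of links can be active together \cite{te}, with fractional schedules as in \cite{hs}. Often these sets are the independent sets of a conflict graph. A graph is a \emph{cograph} if it has no induced path on four vertices. Examples are one cell in which all links conflict, several isolated cells, and isolated small cells that all conflict with one macro cell.

We show that the answer is yes precisely for cographs. On a cograph, an extension of $\ON$ has competitive ratio at most $e$, whatever the numbers of links and packets (Theorem~\ref{thm:co}). The case of one link shows in particular that the logarithm in \cite{dv} is not needed. On every other network, there are packet counts for which each online algorithm has ratio exponential in $P$ (Theorem~\ref{thm:nonco}). This already happens for five radios in a row, when adjacent links conflict.

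Next, we give the online algorithm $\beta$ times the bandwidth of the offline algorithm. Let $\beta^*=2.1555\ldots$ be the unique solution in $(1,e)$ of
\begin{equation}\label{eq:beta}
\beta^*(1-\ln\beta^*)=\tfrac12 .
\end{equation}
With bandwidth $\beta^*$, ratio $e$ is achievable on every network (Theorem~\ref{thm:bw}). For each $\beta<\beta^*$, we construct a conflict graph on which the ratio remains exponential (Theorem~\ref{thm:bwlow}). Both lower bounds hold for randomized algorithms. We are not aware of an earlier characterization or threshold of this kind.

Several of our tools are borrowed. The transmission times are chosen by Bregman's successive projections \cite{bregman}, with an analysis in the spirit of the online primal--dual method for convex costs \cite{gkp,azar}. For one link, the resulting bound can also be read off from Carleman's inequality \cite{hlp}. Averaging over the offset of a geometric time grid is a familiar device in scheduling \cite{cpsssw}. Hiding the choices of an adversary inside one known graph appears in online coloring \cite{hall}, and one step of Lemma~\ref{lem:weight} is the usual covering argument for intersecting families \cite{ekr}.

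\section{Model}

\begin{definition}
A \emph{network} is a finite set $V$ of links with a family of \emph{compatible} subsets of $V$. The family contains all singletons and is closed under taking subsets. The network \emph{is the graph} $G$ if its compatible sets are the independent sets of $G$. Let $\cR$ be the convex hull of the indicator vectors of the compatible sets, and for $y\in\mathbb R_+^V$ let
$$\|y\|=\min\{t\ge0: y\in t\cR\}.$$
\end{definition}

Thus $\|y\|$ is the shortest time in which each link $v$ can be active for time $y_v$. It is homogeneous, subadditive and nondecreasing. Vectors are compared coordinatewise throughout.

Link $v$ has to deliver $P_v\ge0$ single-hop packets of $B$ bits each, and $P=\sum_vP_v\geq 1$. The packets arrive in $[0,T)$ and have common deadline $T$. A packet is identified by its link and its rank in the arrival order of that link. An input $A$ specifies all the arrival times.

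\begin{definition}
A \emph{schedule with bandwidth} $\beta$ consists of measurable shares $x(t)\in\beta\cR$ and spectral efficiencies $r_v(t)\ge0$. Link $v$ sends bits at rate $x_v(t)r_v(t)$ and uses power $x_v(t)(2^{r_v(t)}-1)$. No bit is sent before it arrives, and all bits are sent by time $T$. The integral of a share over time is called \emph{airtime}.
\end{definition}

The band can therefore be divided among compatible sets at any instant. As in \cite[Remark 1]{dv}, the rate may change during a packet.

\begin{definition}
An online algorithm $\ALG$ knows the network, $B$, $T$ and all $P_v$ at time $0$, and learns each arrival when it occurs. Let $E_\ALG(A)$ be its energy, in expectation if it is randomized. Let $E_\OPT(A)$ be the infimum of the energy over all schedules with bandwidth $1$. The competitive ratio is
$$\mu_\ALG=\sup_A\frac{E_\ALG(A)}{E_\OPT(A)}.$$
\end{definition}

By Jensen's inequality, sending $b$ bits in total airtime at most $a$, on one or several links, costs at least
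\begin{equation}\label{eq:phi}
\Phi(b,a)=a\,(2^{b/a}-1).
\end{equation}
The function $\Phi$ is convex, increasing in $b$ and nonincreasing in $a$. A packet sent at constant efficiency in airtime $d$ costs exactly
$$f(d)=\Phi(B,d)=\sum_{n\ge1}\frac{(B\ln2)^n}{n!}\,d^{\,1-n}.$$
The series shows that $f$ is strictly decreasing and strictly convex, with $f(0+)=\infty$. It also shows that $f$ is log-convex, being a sum of log-convex functions.

For a vector $d$ indexed by packets, let $F(d)=\sum_jf(d_j)$. For a set $U$ of packets, let $d[U]\in\mathbb R_+^V$ have as its $v$-th entry the sum of $d_j$ over the packets of $U$ on link $v$.

\begin{remark}\label{rem:opt}
Fix any offline schedule, let each link send its packets in arrival order, and let $d^*_j>0$ be the airtime of packet $j$. By \eqref{eq:phi}, the schedule costs at least $F(d^*)$. To prove $\mu_\ALG\le e$, it therefore suffices to prove $E_\ALG(A)\le eF(d^*)$ for every such $d^*$.
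\end{remark}

In the lower bounds we assume, without loss of generality, that a link has share $0$ until its first packet arrives. We also use
\begin{equation}\label{eq:ratio}
\frac{2^x-1}{2^y-1}\ge2^{x-y}\qquad(x\ge y>0).
\end{equation}

\section{No Extra Bandwidth}

In this section, $\beta=1$. We first show how to choose airtimes online, and then how to fit them into a schedule on a cograph.

\subsection{Choosing the Airtimes}

Call $C\subseteq(0,\infty)^P$ a \emph{constraint set} if it is nonempty, convex and closed in $(0,\infty)^P$, and if $0<d'\le d\in C$ implies $d'\in C$. Given constraint sets $C_1,C_2,\ldots$ with $C_1$ bounded, put $\nu^0=0$ and define the \emph{plans}
\begin{equation}\label{eq:plan}
d^{\,i}=\arg\min_{d\in C_i}\big\{F(d)+\langle\nu^{i-1},d\rangle\big\},\qquad \nu^i_j=-f'(d^{\,i}_j).
\end{equation}
The minimizer exists because $f(0+)=\infty$, $C_1$ is bounded, and $\nu^{i-1}>0$ for $i\ge2$. It is unique by strict convexity.

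\begin{lemma}\label{lem:plan}
The plans satisfy $d^1\ge d^2\ge\cdots$. If $d^*\in C_1\cap\dots\cap C_n$, then $F(d^{\,n})\le eF(d^*)$.
\end{lemma}

\begin{IEEEproof}
The optimality condition for \eqref{eq:plan} is
\begin{equation}\label{eq:kkt}
\langle\nu^i-\nu^{i-1},\,d-d^{\,i}\rangle\le0\qquad\text{for all }d\in C_i .
\end{equation}
Taking for $d$ the vector $d^{\,i}$ with one coordinate lowered gives $\nu^i\ge\nu^{i-1}$. Since $-f'$ is strictly decreasing, the plans are nonincreasing.

Let $H_i=\langle\nu^i,d^*-d^{\,i}\rangle-F(d^{\,i})$. From \eqref{eq:kkt}, $H_1\le0$. For $2\le i\le n$,
$$H_i-H_{i-1}=\langle\nu^i-\nu^{i-1},d^*-d^{\,i}\rangle+\Big[F(d^{\,i-1})+\langle\nu^{i-1},d^{\,i-1}-d^{\,i}\rangle-F(d^{\,i})\Big].$$
The first term is nonpositive by \eqref{eq:kkt}, and the second by convexity of $F$. Hence $H_n\le0$.

Put $\xi_j=\nu^n_j(d^*_j-d^{\,n}_j)/f(d^{\,n}_j)$. The tangent inequality for $\ln f$, followed by $e^{1-\xi}\ge2-\xi$, gives
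$$ef(d_j^*)\ge f(d^{\,n}_j)\,e^{1-\xi_j}\ge2f(d^{\,n}_j)-\nu^n_j(d^*_j-d^{\,n}_j).$$
Summing over $j$, we get $eF(d^*)\ge F(d^{\,n})-H_n\ge F(d^{\,n})$.
\end{IEEEproof}

\subsection{Two Properties of Cographs}

A graph is a cograph if and only if it can be built from single vertices by disjoint unions and joins, where a join adds all edges between the two parts \cite{clb}. For a disjoint union, $\cR$ is the product of the regions of the parts, so $\|y\|=\max(\|y_1\|,\|y_2\|)$. For a join, each compatible set lies in one part, so $\|y\|=\|y_1\|+\|y_2\|$.

Call a function a \emph{max--sum norm} if it is a single coordinate, or the maximum or the sum of two max--sum norms on disjoint sets of coordinates. On a cograph, $\|\cdot\|$ is a max--sum norm. So is $(d_j)_{j\in U}\mapsto\|d[U]\|$, for each nonempty set $U$ of packets.

The first property says that, as time runs out, no packet is planned to become slower.

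\begin{lemma}\label{lem:mono}
Let $\|\cdot\|$ be a max--sum norm, and let each $\phi_j$ be strictly convex on $(0,\infty)$ with $\phi_j(0+)=\infty$. The unique minimizer $d(\tau)$ of $\sum_j\phi_j(d_j)$ subject to $\|d\|\le\tau$ is nondecreasing in $\tau>0$.
\end{lemma}

\begin{IEEEproof}
We use induction on the number of coordinates. The claim is clear for one coordinate. For a maximum, the problem separates into two smaller ones.

For a sum, let $J_1,J_2$ be the optimal values of the two parts as functions of their budgets. These functions are convex. Call a split $\tau=\tau_1+\tau_2$ optimal if it minimizes $J_1(\tau_1)+J_2(\tau_2)$. Such a split exists, and for any of them $d(\tau)$ consists of the minimizers of the parts with budgets $\tau_1$ and $\tau_2$. It thus suffices to find, for $\tau<\tau'$, optimal splits with $(\tau_1,\tau_2)\le(\tau_1',\tau_2')$.

Take any optimal splits, and suppose, say, that $\epsilon=\tau_1-\tau_1'>0$. Then $\tau_2'-\tau_2>\epsilon$, and by convexity
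$$J_2(\tau_2+\epsilon)+J_2(\tau_2'-\epsilon)\le J_2(\tau_2)+J_2(\tau_2').$$
Hence the splits $(\tau_1',\tau_2+\epsilon)$ of $\tau$ and $(\tau_1,\tau_2'-\epsilon)$ of $\tau'$ are both optimal. The latter is at least $(\tau_1,\tau_2)$.
\end{IEEEproof}

The second property says that a backlog can be served in a way that suits a whole chain of possible futures. A \emph{chain} is a set of pairwise comparable vectors. Below, $\tau$ is the time left until the deadline, and $q(\tau)$ is the backlog at that moment.

\begin{lemma}\label{lem:serve}
Let $\|\cdot\|$ be a max--sum norm, let $q\ge0$, and let $\cY$ be a nonempty chain of nonnegative vectors with $\|q+y\|\le\tau_0$ for all $y\in\cY$. There is a nonnegative, nondecreasing path $q(\tau)$, $0\le\tau\le\tau_0$, with $q(\tau_0)=q$, such that
\begin{align}
\|q(\tau')-q(\tau)\|&\le\tau'-\tau&&\text{whenever }\tau\le\tau',\label{eq:lip}\\
\|q(\tau)+y\|&\le\tau&&\text{whenever }y\in\cY\text{ and }\|y\|\le\tau.\label{eq:room}
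\end{align}
\end{lemma}

\begin{IEEEproof}
We again use induction. For one coordinate, take $q(\tau)=(q-\tau_0+\tau)^+$. Then $q(\tau)+y=\max(y,\,q+y-\tau_0+\tau)$, which is at most $\tau$ if $y\le\tau$. For a maximum, use the paths of the two parts simultaneously.

For a sum, let $n_a=\sup_{y\in\cY}\|q_a+y_a\|$ for $a=1,2$. Since $\cY$ is a chain, $n_1+n_2\le\tau_0$. The points $(\|y_1\|,\|y_2\|)$, $y\in\cY$, together with $(0,0)$ and $(n_1,\tau_0-n_1)$, form a chain in the plane. Take its closure and fill its gaps with line segments. Parametrizing the resulting curve by the sum of its coordinates gives nondecreasing functions $\tau_1,\tau_2$ on $[0,\tau_0]$ with
$$\tau_1(\tau)+\tau_2(\tau)=\tau,\qquad \tau_a(\tau_0)\ge n_a,\qquad\tau_a(\|y\|)=\|y_a\|\quad(y\in\cY).$$
Let $q_a(\cdot)$ be the path of part $a$ with horizon $\tau_a(\tau_0)$, and put $q(\tau)=\big(q_1(\tau_1(\tau)),q_2(\tau_2(\tau))\big)$. Adding \eqref{eq:lip} for the two parts gives \eqref{eq:lip}. If $\|y\|\le\tau$, then $\|y_a\|\le\tau_a(\tau)$ for both $a$, so \eqref{eq:room} follows in the same way.
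\end{IEEEproof}

\subsection{Online Algorithm $\COON$}

Let $0=t_1<t_2<\dots<t_n$ consist of time $0$ and the distinct arrival times. Let $U_i$ be the set of packets that arrive at or after $t_i$, with $U_{n+1}=\emptyset$. At time $t_i$, the algorithm knows $U_{i+1}$ but not $t_{i+1}$, and does the following.

\begin{enumerate}
\item Compute the plan $d^{\,i}$ from \eqref{eq:plan}, with $C_i=\{d:\|d[U_i]\|\le T-t_i\}$. Each packet $j$ arriving at $t_i$ is assigned airtime $d^{\,i}_j$ and efficiency $B/d^{\,i}_j$. Let $q^i\in\mathbb R_+^V$ be the airtime still owed to the packets that have arrived.
\item For $0<\tau\le T-t_i$, let $y^i(\tau)$ be the value that $d^{\,i+1}[U_{i+1}]$ would take if $t_{i+1}=T-\tau$. If $U_{i+1}$ is empty, let $y^i(\tau)=0$.
\item Take the path of Lemma~\ref{lem:serve} with $q=q^i$, $\tau_0=T-t_i$ and $\cY=\{y^i(\tau)\}_\tau$. Until the next arrival, use the shares $x(t)=q'(T-t)$, serving each link in arrival order.
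\end{enumerate}

On one link, the airtime assigned at $t_i$ is $\min_{l\le i}(T-t_l)/|U_l|$. So $\COON$ is then the algorithm $\ON$ of \cite{dv}.

\begin{theorem}\label{thm:co}
If the network is a cograph, then $\COON$ delivers all packets by time $T$ with bandwidth $1$, and $\mu_{\COON}\le e$.
\end{theorem}

\begin{IEEEproof}
We show by induction that
\begin{equation}\label{eq:inv}
\|q^i+d^{\,i}[U_{i+1}]\|\le T-t_i .
\end{equation}
For $i=1$, the vector on the left is $d^1[U_1]$, and $d^1\in C_1$.

Suppose that \eqref{eq:inv} holds for $i$. By Lemma~\ref{lem:mono}, applied to the packets of $U_{i+1}$ with $\phi_j(d)=f(d)+\nu^i_jd$, the vectors $y^i(\tau)$ form a chain. By Lemma~\ref{lem:plan}, $y^i(\tau)\le d^{\,i}[U_{i+1}]$. Thus Lemma~\ref{lem:serve} applies in step 3. By \eqref{eq:lip}, the path is Lipschitz and its derivative lies in $\cR$ almost everywhere. As the path is nonnegative, only packets that have arrived are served.

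Since $\|y^i(\tau)\|\le\tau$, \eqref{eq:room} gives $\|q(\tau)+y^i(\tau)\|\le\tau$. If $i<n$ and $\tau=T-t_{i+1}$, then
$$q(\tau)+y^i(\tau)=q(\tau)+d^{\,i+1}[U_{i+1}]=q^{i+1}+d^{\,i+1}[U_{i+2}],$$
which proves \eqref{eq:inv} for $i+1$. If $i=n$, then $\|q(\tau)\|\le\tau$, so the backlog is cleared by time $T$.

An offline schedule serves $U_i$ within $[t_i,T]$, so its airtime vector $d^*$ lies in every $C_i$. The airtime that $\COON$ assigns to packet $j$ is at least $d^{\,n}_j$. By Lemma~\ref{lem:plan}, its energy is at most $F(d^{\,n})\le eF(d^*)$.
\end{IEEEproof}

\subsection{Lower Bound for All Other Networks}

\begin{theorem}\label{thm:nonco}
If the network is not a cograph, there is an integer $h$, $2\le h<|V|$, with the following property. For every $N\geq1$, there are packet counts with $P=(h+2)N$ such that every deterministic or randomized online algorithm with bandwidth $1$ has
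$$\mu_\ALG\ge\frac{4}{5(h+2)}\;2^{\frac{0.3\,NB}{(h+1)T}}.$$
If the network is a graph, then one can take $h=2$, and $\mu_\ALG\ge\frac15\,2^{PB/(40T)}$.
\end{theorem}

\begin{IEEEproof}
If the network is a graph, take an induced path $v_1v_2v_3v_4$, and put $L=\{v_1,v_4\}$ and $h=2$. Otherwise, some minimal incompatible set has $h+1\ge3$ links. Write it as $\{v_2\}\cup L$ with $|L|=h$, put $v_3=v_2$, and pick distinct $v_1,v_4\in L$.

In both cases, a compatible set contains at most one link of $\{v_2,v_3\}$, and at most $h$ links of $\{v_2,v_3\}\cup L$. Moreover, the sets
$$L,\qquad S_2=\{v_2\}\cup (L\setminus\{v_1\}),\qquad S_3=\{v_3\}\cup (L\setminus\{v_4\})$$
are compatible.

At time $0$, a group of $N$ packets arrives at $v_2$, and another at $v_3$. Each link of $L$ receives a group of $N$ packets, at time $T/3$ in input $A_1$ and at time $2T/3$ in input $A_2$. There are no other packets. Put $\Lambda=NB/T$.

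For $A_1$, activate $\{v_2\},\{v_3\},S_2,S_3,L$ in this order, for times $T/6$, $T/6$, $T/4$, $T/4$, $T/6$. Each group gets airtime at least $5T/12$. For $A_2$, activate $\{v_2\},\{v_3\},L$ for time $T/3$ each. Therefore
$$E_\OPT(A_1)\le(h+2)\tfrac{5T}{12}\,(2^{2.4\Lambda}-1),\qquad E_\OPT(A_2)\le(h+2)\tfrac T3\,(2^{3\Lambda}-1).$$

Let $X$ be the expected number of bits that the online algorithm sends before $T/3$. It is the same for both inputs. Suppose first that $X\ge0.9NB$. The total airtime before $T/3$ is at most $T/3$. By \eqref{eq:phi} and convexity, $E_\ALG(A_1)\ge\frac T3(2^{2.7\Lambda}-1)$. By \eqref{eq:ratio}, the ratio on $A_1$ is at least $\frac4{5(h+2)}2^{0.3\Lambda}$.

Suppose now that $X<0.9NB$. On $A_2$, more than $(h+1.1)NB$ bits remain in expectation at time $T/3$, and the total airtime from then on is at most $T/3+hT/3$. Hence
$$E_\ALG(A_2)\ge(h+1)\tfrac T3\Big(2^{\left(3+\frac{0.3}{h+1}\right)\Lambda}-1\Big),$$
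and the ratio on $A_2$ is at least $\frac{h+1}{h+2}2^{0.3\Lambda/(h+1)}$. Either case gives the stated bound.
\end{IEEEproof}

{\it Discussion:} On one link, a late arrival can only make the transmitter wish that it had been slower. In Theorem~\ref{thm:nonco}, a late arrival removes a chance to use links in parallel, so the transmitter should have been faster from the start. Theorem~\ref{thm:co} shows that the two small configurations in this proof are the only obstacles to a bounded ratio. For a fixed network and fixed $B$ and $T$, the best ratio over all packet counts with total at most $P$ is thus either at most $e$ or at least exponential in $P$.

\section{Extra Bandwidth}

The online algorithm now has bandwidth $\beta$, while the offline algorithm keeps bandwidth $1$. Let $\sigma_j\in(0,T]$ be the \emph{slack} of packet $j$, that is, the time from its arrival to the deadline.

\subsection{Online Algorithm $\BWON$}

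In this subsection, $\beta=\beta^*$ and the network is arbitrary. For $0<s\le\beta T$, let $U_s=\{j:\sigma_j\le\beta s\}$. Let $C_s$ be the set of $d\in(0,\infty)^P$ for which there are vectors $u,w\ge0$, indexed by $U_s$, with
\begin{equation}\label{eq:split}
d_j=u_j+w_j\ \ (j\in U_s),\qquad u_j=0\ \text{ if }\sigma_j\le s,\qquad\|u[U_s]\|\le(\beta-1)s,\qquad\|w[U_s]\|\le s .
\end{equation}
This is a constraint set: it is the positive part of a projection of a polyhedron, and $d_j$ can be lowered by scaling $u_j$ and $w_j$. Because the packet counts are known, $C_s$ is known when the time left is $\min(s,T)$. Every offline airtime vector $d^*$ lies in $C_s$. To see this, let $w_j$ be the airtime that $j$ gets in the last $s$ units of time, and let $u_j$ be the rest.

For each $\theta\in(T/\beta,\beta T]$, apply \eqref{eq:plan} to the sequence
\begin{equation}\label{eq:seq}
C_\theta,\quad C_{\theta/\beta^2},\quad C_{\theta/\beta^4},\quad\ldots
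\end{equation}
The first set is bounded, since $U_\theta$ contains all packets. Each $s\in(0,\beta T]$ occurs in exactly one such sequence. Let $d(s)$ be its plan, and let $(u(s),w(s))$ be the decomposition \eqref{eq:split} of $d(s)$ with least Euclidean norm. These are unique solutions of convex programs whose data are measurable in $s$, so they are measurable in $s$.

When the time left is $\tau$, algorithm $\BWON$ sends two kinds of streams.
\begin{enumerate}
\item Each packet $j$ with $\tau<\sigma_j\le\beta\tau$ gets share $u_j(\tau)/(2\tau\ln\beta)$ at efficiency $B/d_j(\tau)$.
\item Each packet $j$ with $\tau<\sigma_j\le\beta^2\tau$ gets share $w_j(\beta\tau)/(2\tau\ln\beta)$ at efficiency $B/d_j(\beta\tau)$.
\end{enumerate}
All these packets have arrived, and all these quantities are known. The streams of a link are merged into one stream with the same total share and bit rate. By \eqref{eq:phi}, this does not increase the power.

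\begin{theorem}\label{thm:bw}
On every network, $\BWON$ delivers all packets by time $T$ with bandwidth $\beta^*$, and $\mu_{\BWON}\le e$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:split} and \eqref{eq:beta}, the share vector satisfies
$$\|x\|\le\frac{(\beta-1)\tau+\beta\tau}{2\tau\ln\beta}=\frac{2\beta-1}{2\ln\beta}=\beta .$$
Substitute $s=\tau$ for the first kind of stream and $s=\beta\tau$ for the second. Since $u_j(s)=0$ for $s\ge\sigma_j$, the number of bits sent for packet $j$ is
$$\int_{\sigma_j/\beta}^{\beta\sigma_j}\big(u_j(s)+w_j(s)\big)\frac{B}{d_j(s)}\,\frac{ds}{2s\ln\beta}=B .$$
The interval $[\sigma_j/\beta,\beta\sigma_j)$ contains exactly one index $s_j(\theta)$ of the sequence \eqref{eq:seq}. The same substitution therefore bounds the total energy by
$$\sum_j\int_{\sigma_j/\beta}^{\beta\sigma_j}f(d_j(s))\,\frac{ds}{2s\ln\beta}=\int_{T/\beta}^{\beta T}\sum_jf\big(d_j(s_j(\theta))\big)\,\frac{d\theta}{2\theta\ln\beta}.$$
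For each $\theta$, Lemma~\ref{lem:plan} bounds the inner sum by $F\big(d(\min_js_j(\theta))\big)\le eF(d^*)$. The measure on $\theta$ has total mass $1$, and Remark~\ref{rem:opt} completes the proof.
\end{IEEEproof}

\subsection{Lower Bound on the Bandwidth}

We build a graph with many proper colorings, each of which is a good schedule for one input. Which coloring fits the input is revealed only gradually.

Fix integers $M,Q\ge2$. Let $\Omega=\{1,\dots,Q\}^M$ be the set of \emph{scenarios}, and put $n=Q|\Omega|^2$. Divide $[0,T)$ into $M$ equal \emph{epochs}, and each epoch into $n$ \emph{slots} of length $\delta=T/(Mn)$. Both are numbered backwards from the deadline. So epoch $M$ comes first, and epoch $k$ consists of slots $n(k-1)+1,\dots,nk$. Write $\omega_{\ge k}=(\omega_k,\dots,\omega_M)$.

{\it Links.} For $2\le i\le M$, $\pi=(\pi_i,\dots,\pi_M)\in\{1,\dots,Q\}^{M-i+1}$ and $\omega\in\Omega$, let
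$$a_{i,\pi}(\omega)=\max\big(\{i\}\cup\{l\ge i:\omega_l\ne\pi_l\}\big).$$
There is one link $v=(i,\pi,c_v)$ for every $i$, every $\pi$, and every function $c_v$ on $\Omega$ with $c_v(\omega)\in\{1,\dots,n\,a_{i,\pi}(\omega)\}$ for all $\omega$. Links $v$ and $v'$ conflict if $c_v(\omega)\ne c_{v'}(\omega)$ for all $\omega$. In particular, each \emph{class}
$$K(\omega,p)=\{v:c_v(\omega)=p\}$$
is an independent set.

{\it Inputs.} Every link has $N$ packets. In input $A_\omega$, the packets of link $(i,\pi,c)$ all arrive at the start of epoch $a_{i,\pi}(\omega)$. The arrivals in epochs $M,\dots,k$ are determined by $\omega_{\ge k}$. Activating $K(\omega,p)$ in slot $p$ gives each link airtime $\delta$ after its packets arrive, so
\begin{equation}\label{eq:off}
E_\OPT(A_\omega)\le|V|\,\Phi(NB,\delta).
\end{equation}

{\it Weights.} For two scenarios, let $\ell(\omega,\omega')=\max\big(\{1\}\cup\{l:\omega_l\ne\omega'_l\}\big)$. Given $\omega$ and $2\le i\le M$, draw a link $(i,\omega_{\ge i},c)$ by choosing the values $c(\omega')$ independently for $\omega'\in\Omega$. With $\ell=\ell(\omega,\omega')$, the rule is as follows.
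\begin{itemize}
\item If $i\le\ell$, then $c(\omega')$ is uniform on $\{1,\dots,n\ell\}$.
\item If $i>\ell$, then with probability $\min\{1,i/(\beta^*\ell)\}$ it is uniform on the slots of epoch $i$. Otherwise it is uniform on $\{1,\dots,n\ell\}$.
\end{itemize}
This is a valid link, because $a_{i,\omega_{\ge i}}(\omega')=\max(i,\ell)$. Each $c(\omega')$ takes any given value with probability at most $1/n$. In $A_\omega$, the packets of this link arrive at the start of epoch $i$. Let $\lambda_{\omega,i}$ be the law of the link, and put
$$\lambda_\omega^k=\sum_{i=\max(k,2)}^M\frac{\lambda_{\omega,i}}{i},\qquad W=\sum_{i=2}^M\frac1i .$$
The measure $\lambda^1_\omega$ has mass $W$, and $\lambda^k_\omega$ is its restriction to the links whose packets have arrived by epoch $k$.

\begin{lemma}\label{lem:weight}
Let $\omega$ be uniform on $\Omega$, let $1\le k\le M$, and put $z_k=\max(k-1,1)$. For every independent set $I$,
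$$\bbE\big[\lambda^k_\omega(I)\,\big|\,\omega_{\ge k}\big]\le\frac1n\Big(\frac1{\beta^*z_k}+\frac WQ\Big).$$
\end{lemma}

\begin{IEEEproof}
Suppose first that $I$ is contained in no class, and fix $v\in I$. For each $\omega'$, choose $v_{\omega'}\in I$ whose function differs from $c_v$ at $\omega'$. The function of any link of $I$ agrees with $c_v$ at some $\omega'$. It also agrees with that of $v_{\omega'}$ at some $\omega''$, and necessarily $\omega''\ne\omega'$. So $I$ is covered by at most $|\Omega|^2$ sets, each of which prescribes the values at two distinct scenarios. By independence of these values,
$$\lambda^k_\omega(I)\le W|\Omega|^2/n^2=W/(nQ).$$

Suppose now that $I\subseteq K(\omega',p)$. Write $z=z_k$ and $\ell=\ell(\omega,\omega')$. The sum defining $\lambda^k_\omega$ runs over $i>z$. The event $\ell<z$ requires $k\ge3$ and $\omega_{k-1}=\omega'_{k-1}$, so its conditional probability is at most $1/Q$. As $\lambda_\omega^k(I)\le W/n$ always, this event contributes at most $W/(nQ)$.

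It remains to show that $\lambda_\omega^k(I)\le1/(n\beta^*z)$ when $\ell\ge z$. If slot $p$ lies in an epoch $i>\ell$, only the term with index $i$ can contribute, and it gives at most $1/(n\beta^*\ell)\le1/(n\beta^*z)$. If $p\le n\ell$, then
$$\lambda_\omega^k(I)\le\frac1{n\ell}\bigg[\sum_{z<i\le\ell}\frac1i+\sum_{i>\ell}\Big(\frac1i-\frac1{\beta^*\ell}\Big)^+\bigg].$$
The first sum is at most $\ln(\ell/z)$. The second is at most
$$\int_\ell^{\beta^*\ell}\Big(\frac1t-\frac1{\beta^*\ell}\Big)dt=\ln\beta^*-1+\frac1{\beta^*}=1-\ln\beta^*,$$
where the last step is \eqref{eq:beta}. Using $1+\ln t\le t$, we conclude that
$$\lambda_\omega^k(I)\le\frac1{n\ell}\Big(1+\ln\frac{\ell}{\beta^*z}\Big)\le\frac1{n\beta^*z}.$$
\end{IEEEproof}

\begin{theorem}\label{thm:bwlow}
For every $1\le\beta<\beta^*$, there are a conflict graph and constants $c_1,c_2>0$, depending only on $\beta$, with the following property. For all $B$, $T$ and $N\ge1$, with $N$ packets on each link, every deterministic or randomized online algorithm with bandwidth $\beta$ has
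$$\mu_\ALG\ge c_1\,2^{c_2PB/T}.$$
\end{theorem}

\begin{IEEEproof}
Since $W\to\infty$ as $M\to\infty$, we can choose $M$ and then $Q$ so that
$$\kappa=\beta\Big(\frac{W+2}{\beta^*W}+\frac MQ\Big)<1 .$$
Run the algorithm on $A_\omega$ for a uniform $\omega$, and let $D_v$ be the total airtime of link $v$. At a time $t$ in epoch $k$, the vector $x(t)/\beta$ is a convex combination of indicators of independent sets. It is determined by $\omega_{\ge k}$ and by the random seed of the algorithm, which is independent of $\omega$. It also vanishes on links whose packets have not arrived. So Lemma~\ref{lem:weight} gives
$$\bbE\sum_v\lambda^1_\omega(v)x_v(t)=\bbE\sum_v\lambda^k_\omega(v)x_v(t)\le\frac\beta n\Big(\frac1{\beta^*z_k}+\frac WQ\Big).$$
Each epoch has length $n\delta$, and $\sum_{k=1}^M1/z_k\le W+2$. Integrating over time and dividing by $W$,
$$\bbE\sum_v\frac{\lambda^1_\omega(v)}{W}\,D_v\le\kappa\delta .$$
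The weights $\lambda^1_\omega(v)/W$ sum to $1$, and link $v$ uses energy at least $\Phi(NB,D_v)$. By Jensen's inequality, the energy of the algorithm, averaged over $\omega$ and the seed, is at least
$$\bbE\sum_v\frac{\lambda^1_\omega(v)}{W}\,\Phi(NB,D_v)\ge\Phi(NB,\kappa\delta).$$
Some $\omega$ therefore has $E_\ALG(A_\omega)\ge\Phi(NB,\kappa\delta)$. From \eqref{eq:off} and \eqref{eq:ratio},
$$\mu_\ALG\ge\frac{\kappa}{|V|}\,2^{(1/\kappa-1)NB/\delta}.$$
This is the claim, since $N=P/|V|$ and $\delta=T/(Mn)$.
\end{IEEEproof}

{\it Discussion:} If the packets with slack between $s$ and $xs$ are sent as one batch after the last of them has arrived, averaging over $s$ takes bandwidth $x/\ln x$, which is at best $e$. Knowing the counts allows a batch to be planned before it is complete, so that its part $u$ can be sent earlier than its part $w$. The cost becomes $(2x-1)/(2\ln x)$, whose minimum is $\beta^*$. Theorem~\ref{thm:bwlow} shows that, in the worst case, no other use of the counts saves more bandwidth. Its graphs are very large, and a particular network may need much less than $\beta^*$.

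\section{Grid + Energy Harvesting}

Suppose that the links can also use harvested energy, which arrives randomly and independently of the packets. As in \cite{dv}, the competitive ratio now compares the expected online and offline grid energies, $G_\ALG(A)$ and $G_\OPT(A)$. The following is Assumption 1 of \cite{dv}, written for the total harvest.

\begin{assumption}\label{asm}
For some $m>1$, the expected total harvest is at most $(1-1/m)E_\OPT(A)$ for every input $A$.
\end{assumption}

\begin{theorem}
Under Assumption~\ref{asm}, Theorems~\ref{thm:co} and~\ref{thm:bw} hold for grid energy with ratio $em$. The lower bounds of Theorems~\ref{thm:nonco} and~\ref{thm:bwlow} hold after subtracting $1$.
\end{theorem}

\begin{IEEEproof}
The grid energy of a schedule is at most its total energy, and at least its total energy less the harvest. Hence
$$E_\OPT(A)/m\le G_\OPT(A)\le E_\OPT(A),\qquad E_\ALG(A)-E_\OPT(A)\le G_\ALG(A)\le E_\ALG(A).$$
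The upper bounds follow at once. For the lower bounds, regard the harvest as part of the random seed of the algorithm.
\end{IEEEproof}

\section{Conclusions}

We have found the networks of identical Gaussian links on which known packet counts give a bounded competitive ratio, when the band can be divided freely among compatible sets. They are exactly the cographs, where ratio $e$ is achievable. On every other network the worst-case ratio is exponential in the number of packets. The least bandwidth factor that restores a bounded ratio on all networks is $\beta^*=2.1555\ldots$. We do not claim that the energy ratio $e$ in Theorems~\ref{thm:co} and~\ref{thm:bw} is the best constant. We have also not determined the bandwidth threshold for special families of networks, such as lines or unit disk graphs.

\end{document}
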